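# Polynomial Threshold Extensions of Fully Consistent Boolean Data with Missing Bits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Boolean data with missing bits may be linearly separable for every way of filling in the bits, although no single threshold function fits all of these ways. We ask what degree a single polynomial threshold function needs in order to fit them all. If every vector misses at most one bit, we show that degree 3 suffices, whatever the dimension and the number of vectors, and that degree 2 does not always suffice. With at most $s$ missing bits per vector, degree $5s+O(\log s)$ suffices, while degree $\Omega(\sqrt{\log s})$ is sometimes necessary. The cubic bound comes from a geometric theorem: given finitely many labelled sets of at most $c$ points each, if every transversal is linearly separable, then the union is separable by a polynomial of degree at most $2c-1$. This degree is best possible for every $c$.

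## 1 Introduction and definitions

Let $\mathbb{B}=\{0,1\}$ and $\mathbb{M}=\{0,1,*\}$. A vector $a\in\mathbb{M}^n$ is an example whose $*$ components are *missing bits*, and $B(a)\subseteq\mathbb{B}^n$ denotes the subcube obtained by filling them in. A *partially defined Boolean function with missing bits*, or *pBmb*, consists of a set $\tilde T\subseteq\mathbb{M}^n$ of true vectors and a set $\tilde F\subseteq\mathbb{M}^n$ of false vectors. A *completion* selects one point of $B(a)$ for each of these vectors $a$.

A pBmb is *fully consistent* with a class $\mathcal{C}$ of Boolean functions if each completion is classified correctly by some member of $\mathcal{C}$. A function that classifies all completions correctly is a *robust extension*. We write $\mathcal{C}_d$ for the class of *polynomial threshold functions* of degree at most $d$. Thus $f\in\mathcal{C}_d$ if some real polynomial of degree at most $d$ is positive where $f=1$ and negative where $f=0$. The threshold functions form the class $\mathcal{C}_{TH}=\mathcal{C}_1$.

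Boros, Ibaraki and Makino [5] proved for many classes that full consistency implies the existence of a robust extension in the same class. They also showed that this fails for $\mathcal{C}_{TH}$, already with a single missing bit. Moreover, robust threshold extensions can be found in polynomial time [4], whereas full consistency with $\mathcal{C}_{TH}$ is co-NP-complete even with at most one missing bit per vector [5].

In this paper we ask how far one has to go outside $\mathcal{C}_{TH}$ to restore the implication. Let $\deg(\tilde T,\tilde F)$ be the least $d$ for which $(\tilde T,\tilde F)$ has a robust extension in $\mathcal{C}_d$. Let $\Delta(s)$ be the supremum of this degree over all pBmbs, in any number of variables, that are fully consistent with $\mathcal{C}_{TH}$ and have at most $s$ missing bits in each vector.

We know of no earlier study of this quantity, and the related results do not show that it is finite. If missing entries range over the real interval $[0,1]$, a theorem of Rohn and Kreslová [12] gives one separating hyperplane, but Boolean full consistency is a weaker assumption. The proof of [5, Theorem 1] gives a robust extension that is a disjunction of conjunctions of threshold functions. However, a conjunction of just two threshold functions can have degree $\Omega(n)$ [13]. The colorful theorems of convexity [3, 8] give a robust threshold extension after at most $n+1$ vectors are discarded, a loss that grows with the dimension.

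We shall prove that $\Delta(1)=3$, and that for some absolute constant $c_0>0$ and all $s\ge1$,

$$c_0\sqrt{\log s}\ \le\ \Delta(s)\ \le\ \min\{2^{s+1}-1,\ 5s+2\log_2(s+2)+11\}. \tag{1}$$

Hence the degree is bounded in terms of $s$ alone, and some dependence on $s$ is unavoidable. Sections 2–4 contain the upper bounds, and Sections 5 and 6 the lower bounds.

## 2 Obstructions to polynomial extensions

It is convenient to replace subcubes by arbitrary sets. A *labelled family* consists of finite non-empty sets $X_1,\dots,X_m\subseteq\mathbb{R}^n$ with signs $\varepsilon_1,\dots,\varepsilon_m\in\{-1,1\}$. We call it *fully consistent* if for every choice of points $x_i\in X_i$ there is an affine function $h$ with $\varepsilon_ih(x_i)>0$ for all $i$. Sets of opposite signs are then disjoint, so every point $x\in X=\bigcup_i X_i$ has a well-defined sign $\varepsilon(x)$. A polynomial $q$ *separates* the family if $\varepsilon(x)q(x)>0$ on $X$.

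The subcubes of a pBmb form a labelled family. A robust extension in $\mathcal{C}_d$ exists exactly when a polynomial of degree at most $d$ separates this family, since zeros elsewhere in $\mathbb{B}^n$ can be removed by adding a small constant.

A *$d$-obstruction* is a non-zero function $\nu:X\to\mathbb{R}$ such that $\varepsilon(x)\nu(x)\ge0$ on $X$ and

$$\sum_{x\in X}\nu(x)q(x)=0\quad\text{for all polynomials } q \text{ of degree at most } d. \tag{2}$$

By Gordan's theorem of the alternative, a $d$-obstruction exists if and only if no polynomial of degree at most $d$ separates the family.

Given an obstruction $\nu$, let $W$ be its support. Let $V_r\subseteq\mathbb{R}^W$ consist of the restrictions to $W$ of the polynomials of degree at most $r$, and put $D=\dim V_1$. Taking $q=1$ in (2) shows that $|W|\ge2$, so $2\le D\le n+1$. We assign each point of $W$ to one set $X_i$ containing it. This partitions $W$ into non-empty *parts* $Y_1,Y_2,\dots$.

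The following lemma uses the nearest point argument of Bárány [3]. Its last assertion uses the topological refinement of that argument found in [1, 7].

**Lemma 1** *Let $\nu$ be an obstruction of a fully consistent family. There is an affine function $h$, non-zero at every point of $W$, whose error set $E=\{x\in W\mid \nu(x)h(x)<0\}$ contains no whole part and meets at most $D$ parts. If there are more than $D$ parts, then $E$ meets at most $D-1$ of them.*

**Proof.** The vectors $v_x=\varepsilon(x)(1,x)$, $x\in W$, span a space $L$ of dimension $D$. Let $K$ be the union of the convex hulls of the sets $\{v_x\mid x\in R\}$, where $R$ has at most one point in each part. This set is compact, and $0\notin K$ by full consistency.

Let $z$ be a point of $K$ of smallest Euclidean norm. After renumbering the parts, write $z=\sum_{i=1}^tp_iv_{x_i}$ as a convex combination with $x_i\in Y_i$ and with $t$ minimal. Then all $p_i$ are positive, and the $v_{x_i}$ are affinely independent. They lie in the hyperplane $\langle z,\cdot\rangle=|z|^2$, so they are linearly independent and $t\le D$.

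If $x$ belongs to any other part, the segment from $z$ to $v_x$ lies in $K$, and hence $\langle z,v_x\rangle\ge|z|^2$. Therefore the set $E_0=\{x\in W\mid\langle z,v_x\rangle\le0\}$ lies in $Y_1\cup\dots\cup Y_t$ and avoids $x_1,\dots,x_t$.

Suppose that $E_0$ meets $D$ parts. Then $t=D$, and we can pick $x_i'\in E_0\cap Y_i$ for $i=1,\dots,D$. On the topological sphere $\{u\in\mathbb{R}^D\mid\sum_i|u_i|=1\}$ define

$$\varphi(u)=\sum_{i=1}^D\big(u_i^+v_{x_i}+u_i^-v_{x_i'}\big)\in K,$$

where $u_i^\pm=\max(\pm u_i,0)$. If $\varphi(u)=\lambda z$ with $\lambda>0$, then $\lambda\ge1$ by the choice of $z$. On the other hand,

$$\lambda|z|^2=\langle z,\varphi(u)\rangle\le|z|^2\sum_iu_i^+.$$

It follows that $u\ge0$ and $\lambda=1$, and so $u=p$.

Thus the map $\varphi/|\varphi|$ into the unit sphere of $L$ takes the value $z/|z|$ only at $p$, where it is a local homeomorphism. Its topological degree is therefore $\pm1$, and it is surjective. If there were a point $x$ in a further part, then $-v_x$ would be a positive multiple of some $\varphi(u)$, which would give $0\in K$. Hence there are exactly $D$ parts in this case.

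Finally, add a sufficiently small positive constant to $\langle z,(1,x)\rangle$. The resulting function $h$ has no zero on $W$, and $E\subseteq E_0$. $\square$

The error set cannot be too small. The device of squaring a polynomial that vanishes on the errors comes from [2].

**Lemma 2** *In Lemma 1, let $\nu$ be a $d$-obstruction and let $2r+1\le d$. Then no non-zero member of $V_r$ vanishes on $E$. In particular, $|E|\ge\dim V_r$.*

**Proof.** Such a member $p$ would give $\sum_x\nu(x)h(x)p(x)^2>0$, contrary to (2). $\square$

## 3 Separation of fully consistent families

For subspaces $U,V\subseteq\mathbb{R}^W$, let $UV$ be the span of the pointwise products of their members, and let $\mathrm{St}(U)=\{g\in\mathbb{R}^W\mid gU\subseteq U\}$. We shall use the analogue of Kneser's addition theorem proved by Mirandola and Zémor [10, Theorem 3.3]: if $U$ and $V$ are non-zero, then

$$\dim UV\ \ge\ \dim U+\dim V-\dim \mathrm{St}(UV). \tag{3}$$

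**Theorem 1** *Every fully consistent labelled family whose sets have at most $c$ points is separated by a polynomial of degree at most $2c-1$. This degree cannot be lowered for any $c\ge1$.*

**Proof.** Put $d=2c-1$. Suppose that no such polynomial exists, and choose a $d$-obstruction $\nu$ with minimal support $W$. Every function $\nu'$ on $W$ satisfying (2) is a multiple of $\nu$, since otherwise a suitable $\nu-\lambda\nu'$ would be an obstruction with smaller support.

Let $1\le r\le d$ and $g\in\mathrm{St}(V_r)$. As $V_d=V_rV_{d-r}$, we have $gV_d\subseteq V_d$. Hence $g\nu$ satisfies (2), and so $g$ is constant. Applying (3) to $V_r=V_{r-1}V_1$, we obtain by induction

$$\dim V_r\ \ge\ r(D-1)+1\qquad\text{for } 0\le r\le d. \tag{4}$$

Since $\nu$ is orthogonal to $V_d$, it follows that

$$|W|\ \ge\ (2c-1)(D-1)+2\ =\ cD+(c-1)(D-2)+1\ >\ cD.$$

There are consequently more than $D$ parts. By Lemma 1, the set $E$ meets at most $D-1$ parts, each in at most $c-1$ points, so $|E|\le(c-1)(D-1)$. But Lemma 2 and (4), with $r=c-1$, give $|E|\ge(c-1)(D-1)+1$, a contradiction.

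For the second statement, give opposite signs to the subsets $\{1,3,\dots,2c-1\}$ and $\{2,4,\dots,2c\}$ of the line. This family is fully consistent, and a separating polynomial has at least $2c-1$ roots. $\square$

**Corollary 1** *We have $\Delta(s)\le2^{s+1}-1$. In particular, a pBmb that is fully consistent with $\mathcal{C}_{TH}$ and has at most one missing bit in each vector has a robust extension in $\mathcal{C}_3$.*

Theorem 1 can also be applied after taking all monomials of degree at most $e$ as new coordinates. So, with at most one missing bit per vector, full consistency with $\mathcal{C}_e$ implies a robust extension in $\mathcal{C}_{3e}$.

## 4 Vectors with several missing bits

A subcube with $2^s$ points has dimension only $s$. We shall exploit this with Talagrand's inequality for control by two points [14, Theorem 3.1.1], in the following form. Let $R\subseteq\{1,\dots,k\}$ contain each element independently with a fixed probability, and let $\mathcal{A}$ be a family of subsets having positive probability. Put $\rho(R)=\min_{A,A'\in\mathcal{A}}|R\setminus(A\cup A')|$. Then

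$$\mathbf{E}\,2^{\rho(R)}\ \le\ \Pr[R\in\mathcal{A}]^{-2}. \tag{5}$$

A *term* will mean a product of literals $x_j$ and $1-x_j$.

**Theorem 2** *For all $s\ge1$ we have $\Delta(s)\le5s+2\log_2(s+2)+11$.*

**Proof.** Put $t=s+2$ and $d=4t+s+3+\lfloor2\log_2t\rfloor$, which is the integer part of the stated bound. Suppose that a fully consistent pBmb with at most $s$ missing bits per vector has a $d$-obstruction $\nu$. Take $h$ and $E$ from Lemma 1.

Let $E_1,\dots,E_k$, where $k\le D$, be the non-empty intersections of $E$ with the parts. For $R\subseteq\{1,\dots,k\}$, let $U_R$ be the span of the vectors $(1,x)$ with $x\in\bigcup_{i\in R}E_i$. Then $\dim U_R\le(s+1)|R|$.

Let $R$ contain each index independently with probability $1/t$, so that $\mathbf{E}\dim U_R\le D(1-1/t)$. By Lemma 2 with $r=1$, the set $E$ contains $D$ affinely independent points. One of them, say $y$, must satisfy $\Pr[(1,y)\in U_R]\le1-1/t$. Thus the family $\mathcal{A}=\{R\mid(1,y)\notin U_R\}$ has probability at least $1/t$. By (5) and Jensen's inequality, $\mathbf{E}\rho(R)\le2\log_2t$.

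Now distribute the indices uniformly and independently among $t$ groups. Each group has the same distribution as $R$, so for some outcome the values of $\rho$ on the groups add up to at most $2t\log_2t$. Hence there are $A_1,\dots,A_{2t}\in\mathcal{A}$ that cover all but at most $2t\log_2t$ indices.

For each $A_j$, choose an affine function that vanishes on $\bigcup_{i\in A_j}E_i$ but not at $y$. Let $p$ be the product of these $2t$ functions. The set $E'=\{x\in E\mid p(x)\ne0\}$ contains $y$ and has at most $2^{s+1}t^2$ points.

Repeatedly fix a variable that is non-constant on the remaining points of $E'$ to its less frequent value. This gives a term $\psi$ of degree at most $s+1+\lfloor2\log_2t\rfloor$ which equals 1 at exactly one point $y^*$ of $E'$. The function $\nu hp^2\psi$ is then negative at $y^*$ and non-negative elsewhere.

The Hamming distance $\mathrm{dist}(x,y^*)$ is an affine function of $x\in\mathbb{B}^n$. Therefore

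$$q(x)=h(x)\,p(x)^2\,\psi(x)\,\big(\mathrm{dist}(x,y^*)-\tfrac12\big)$$

has degree at most $d$. It satisfies $\sum_x\nu(x)q(x)>0$, which contradicts (2). $\square$

When the missing bits are unrestricted, Lemma 1 can instead be combined with a greedy choice of literals, of the kind used for DNFs in [6].

**Theorem 3** *Every pBmb in $n$ variables that is fully consistent with $\mathcal{C}_{TH}$ satisfies $\deg(\tilde T,\tilde F)\le2\lceil\sqrt{2n\ln(n+1)}\,\rceil$.*

**Proof.** Put $w=\lceil\sqrt{2n\ln(n+1)}\,\rceil$, and suppose that $\nu$ is a $2w$-obstruction. By Lemma 1, the set $E$ is covered by the subcubes of at most $n+1$ vectors of the pBmb. For a term $\psi$, let $W_\psi=\{x\in W\mid\psi(x)=1\}$, and call one of these vectors *alive* if its subcube meets $W_\psi$.

Assume that $\deg\psi\le w$ and $W_\psi\neq\emptyset$. Some vector is alive, since otherwise $q=h\psi$ would violate (2).

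Each alive vector $a$ specifies more than $w$ variables that are non-constant on $W_\psi$. Otherwise, multiplying $\psi$ by the corresponding literals would give a term of degree at most $2w$ whose support in $W$ is $W_\psi\cap B(a)$. This set is non-empty and $\nu$ has constant sign on it, again violating (2).

Hence some literal of a non-constant variable conflicts with more than a fraction $w/2n$ of the alive vectors. Appending it to $\psi$ keeps $W_\psi$ non-empty. Starting from $\psi=1$ and making $w$ such steps leaves fewer than $(n+1)e^{-w^2/2n}\le1$ alive vectors, a contradiction. $\square$

Although full consistency with $\mathcal{C}_{TH}$ is hard to recognize, these bounds allow it to be used efficiently when $s$ is fixed.

**Corollary 2** *Fix $s$, and let $d$ be the integer part of the upper bound in (1). Given a pBmb with at most $s$ missing bits per vector, one can in polynomial time either construct a robust extension in $\mathcal{C}_d$ or conclude that the pBmb is not fully consistent with $\mathcal{C}_{TH}$.*

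**Proof.** Solve the linear system $\varepsilon(x)q(x)\ge1$ for the coefficients of $q$, with one inequality for each point of each subcube. It has at most $(n+1)^d$ unknowns and at most $2^s(|\tilde T|+|\tilde F|)$ inequalities. By Corollary 1 and Theorem 2, it is feasible whenever the pBmb is fully consistent. $\square$

## 5 A case with no quadratic extension

The extremal family of Theorem 1 does not consist of subcubes. A different construction shows that degree 3 is needed for pBmbs as well.

**Theorem 4** *There is a pBmb with three missing bits, in three different vectors, that is fully consistent with $\mathcal{C}_{TH}$ and has no robust extension in $\mathcal{C}_2$. Consequently $\Delta(1)=3$.*

**Proof.** We first work with three binary variables $x\in\{-1,1\}^3$ and eight real variables $\tau\in\mathbb{R}^2$, $\sigma\in\mathbb{R}^6$. The incomplete vectors, all of them true, are as follows.

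| | $x_1$ | $x_2$ | $x_3$ | $\tau$ | $\sigma$ |
|---|---|---|---|---|---|
| row 1 | $*$ | $1$ | $-1$ | $\tau^1=(1,0)$ | $(1,\dots,1)$ |
| row 2 | $-1$ | $*$ | $1$ | $\tau^2=(0,1)$ | $(0,\dots,0)$ |
| row 3 | $1$ | $-1$ | $*$ | $\tau^3=(0,0)$ | $(0,\dots,0)$ |

Let $A$ be the set of the six points obtained from these rows. Let $i(a)$ be the row of $a\in A$, and identify $\mathbb{R}^6$ with $\mathbb{R}^A$. The six points $(x(a),\tau(a))\in\mathbb{R}^5$ are affinely independent, so an affine map $\lambda:\mathbb{R}^5\to\mathbb{R}^A$ takes them to the unit vectors $e_a$. For a positive integer $M$ to be chosen later, put

$$\xi=\lambda(x,\tau)+M\big(\sigma-(\tau_1,\dots,\tau_1)\big). \tag{6}$$

Then $(x,\tau,\xi)$ is an affine coordinate system. In it each $a\in A$ has $\xi=e_a$, regardless of $M$.

For $y\in\{-1,1\}^3$, let $\pi(y)=1/5$ if $y=\pm(1,1,1)$, and let $\pi(y)=1/10$ otherwise. For $i=1,2,3$, define $z_{y,i}\in\mathbb{R}^A$ by

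$$z_{y,i}(a)=3\,[\,i(a)=i\,]+\frac{\langle y,x(a)\rangle}{8\pi(y)},$$

where the bracket is 1 if the condition holds and 0 otherwise. We have $\sum_y\pi(y)=1$, $\sum_y\pi(y)y=\sum_yy=0$ and $\sum_y\langle y,x\rangle y=8x$. These identities give

$$\sum_{y,i}\frac{\pi(y)}3\,z_{y,i}(a)\,(1,y,\tau^i)=(1,x(a),\tau(a))\qquad\text{for } a\in A. \tag{7}$$

*Claim 1. For every choice $\alpha\subseteq A$ of one point from each row, there is a linear form $h_\alpha$ on $\mathbb{R}^A$ that is positive at $e_a$ for $a\in\alpha$ and negative at all $z_{y,i}$.*

If not, then by Gordan's theorem some convex combination $z$ of the $z_{y,i}$ vanishes on $A\setminus\alpha$. Such a combination has the form $z(a)=g_{i(a)}+\langle w,x(a)\rangle$, where

$$g_i\ge0,\qquad g_1+g_2+g_3=3,\qquad |w_j|\le\tfrac54,\qquad |w_1+w_2+w_3|\le\tfrac{15}8 .$$

The set $A\setminus\alpha$ also has one point in each row. If its three points fill the missing bits with the same value $b$, their $x$-vectors add up to $(b,b,b)$. Then $3+b(w_1+w_2+w_3)=0$, which is impossible.

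Otherwise some row $i$ uses the value $-1$ while row $i-1$ (cyclically) uses $1$. By the table, these two points have opposite $x$-vectors $\pm x$. Hence $g_i=g_{i-1}=0$ and $\langle w,x\rangle=0$. The $x$-vector $x'$ of the third point then satisfies $\langle w,x'\rangle=-3$. But $x'$ differs from one of $\pm x$ in at most one component, so $|\langle w,x'\rangle|\le5/2$. This proves Claim 1.

Let $Z=\{\xi\mid h_\alpha(\xi)<0\text{ for all }\alpha\}$. This is an open cone containing every $z_{y,i}$. Put $\Omega=\{-1,1\}^3\times(0,1)^2$, and consider the conditions

$$q(a)\ge0\ \ (a\in A),\qquad q(x,\tau,\xi)\le0\le q(x,\tau,-\xi)\ \ \big((x,\tau)\in\Omega,\ \xi\in Z\big). \tag{8}$$

*Claim 2. Among the polynomials of degree at most 2 that are multilinear in $x$, only $q=0$ satisfies (8).*

Write $q=q_0(x,\tau)+\langle H(x,\tau),\xi\rangle+Q(\xi)$, where $H$ is affine and $Q$ is a quadratic form. Letting $\xi$ tend to $0$ along a ray in $Z$ shows that $q_0$ vanishes on $\Omega$, so $q_0=0$. Letting $\xi$ tend to infinity along such rays shows that $Q$ vanishes on $Z$, so $Q=0$. By continuity, each linear form $\langle H(y,\tau^i),\cdot\rangle$ is now non-positive on $Z$. From (7) we get

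$$0\le\sum_{a\in A}q(a)=\sum_{a\in A}\langle H(x(a),\tau(a)),e_a\rangle=\sum_{y,i}\frac{\pi(y)}3\langle H(y,\tau^i),z_{y,i}\rangle .$$

Thus each of these forms vanishes at a point of the open set $Z$, and so it is zero. The points $(y,\tau^i)$ affinely span $\mathbb{R}^5$, whence $H=0$. This proves Claim 2.

By Claim 2 and continuity, every non-zero polynomial of this kind strictly violates (8) at some rational point. The unit sphere of coefficients is compact, so finitely many points suffice for all of them. We obtain finite sets of rational points $P^+\subseteq\Omega\times(-Z)$ and $P^-\subseteq\Omega\times Z$ such that no quadratic is positive on $A\cup P^+$ and negative on $P^-$.

Now take $M$ so large that (6) gives $\sigma\in(0,1)^6$ at every point of $P^+\cup P^-$. Let $N$ be a common denominator of all their $\tau$- and $\sigma$-components. Represent each of the eight real variables as the mean of a block of $N$ Boolean variables, and encode $\pm1$ by $1$ and $0$. Let $\tilde T$ consist of the three rows of the table, with constant blocks, together with all Boolean vectors representing points of $P^+$. Let $\tilde F$ consist of all Boolean vectors representing points of $P^-$.

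The function $h_\alpha(\xi)$ is affine in the Boolean variables and separates the completion $\alpha$. Hence $(\tilde T,\tilde F)$ is fully consistent with $\mathcal{C}_{TH}$.

Suppose that a quadratic defined a robust extension. Averaging it over all permutations within the blocks, as in [9], would give a quadratic in $x$ and the block means. This quadratic would be positive on $A\cup P^+$ and negative on $P^-$, which is impossible. Together with Corollary 1, this proves the theorem. $\square$

## 6 Unboundedness of the degree

We now show that no fixed degree works for all $s$. The true vectors will be those of the "one-in-a-box" function of Minsky and Papert [9]. The false vectors will form a random sample. It will be large enough to defeat all polynomials of low degree, and yet its convex hull will miss that of every completion of the true vectors.

Fix $k\ge2$ and put

$$L=2^k+1,\qquad \eta=\frac1{12k(L+1)^2},\qquad \Lambda=4^{k^2}\Big(\frac k\eta\Big)^k,\qquad \delta=\frac1{2^kk\Lambda}.$$

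Note that $1/\delta=2^{O(k^2)}$. Let $\Gamma=\{j\eta/k\mid j=1,\dots,k\}$. Let $\Theta_i$ be the set of vectors $\theta\in\mathbb{R}^k$ with $\theta_i=1-\delta$ and all other components in $\Gamma$. The union $\Theta=\bigcup_i\Theta_i$ has $k^k$ elements.

**Lemma 3** *Let $Q$ be a polynomial of degree less than $k$ that is positive at every $\theta\in[0,1]^k$ having a component equal to 1. Then $Q(\theta)\ge0$ for some $\theta\in\Theta$.*

**Proof.** Suppose that $Q<0$ on $\Theta$. Let $\|Q\|$ be the sum of the absolute values of the coefficients, and let $S_i$ denote the substitution $\theta_i=1$. For $\theta\in\Theta_i$ we have

$$0<(S_iQ)(\theta)<(S_iQ)(\theta)-Q(\theta)\le k\delta\|Q\| .$$

The polynomial $S_iQ$ is recovered by interpolation from its values on $\Gamma^{k-1}$. The Lagrange polynomials for the nodes $1,\dots,k$ have norms $j\binom{k+1}{j+1}$, $j=1,\dots,k$, whose sum is at most $k2^{k+1}\le4^k$. Rescaling the variables by $k/\eta$ increases the norm of a polynomial of total degree less than $k$ by a factor of at most $(k/\eta)^k$. Hence

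$$\|S_iQ\|\le\Lambda k\delta\|Q\|=2^{-k}\|Q\|.$$

Every monomial of $Q$ omits a variable, so $\prod_{i=1}^k(\mathrm{Id}-S_i)Q=0$. Substitutions do not increase the norm. Expanding the product therefore gives $\|Q\|\le(2^k-1)2^{-k}\|Q\|$. Thus $Q=0$, a contradiction. $\square$

We also need a standard consequence of hypercontractivity. Consider a product distribution on $\mathbb{B}^n$ with all means in $[\delta,1-\delta]$. Every polynomial $g$ of degree at most $k$ satisfies $\mathbf{E}g^4\le(9/\delta)^k(\mathbf{E}g^2)^2$; see [11, Chapter 10]. If $\mathbf{E}g=0$ and $g\ne0$, the inequalities of Hölder and Cauchy–Schwarz give

$$\frac{(\mathbf{E}g^2)^3}{\mathbf{E}g^4}\le(\mathbf{E}|g|)^2=4(\mathbf{E}g^+)^2\le4\,\mathbf{E}g^2\cdot\Pr[g\ge0].$$

Consequently, every polynomial $q$ of degree at most $k$ satisfies

$$\Pr[q\ge\mathbf{E}q]\ \ge\ \gamma,\qquad\text{where }\gamma=\tfrac14(\delta/9)^k. \tag{9}$$

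**Theorem 5** *For every $k\ge2$ there is a pBmb in $2^{O(k^2)}$ variables, with $k$ true vectors and no missing bits in its false vectors, that is fully consistent with $\mathcal{C}_{TH}$ and has no robust extension in $\mathcal{C}_{k-1}$. Consequently $\Delta(s)=\Omega(\sqrt{\log s})$.*

**Proof.** Divide $n=(k+L)m$ variables into blocks $G_1,\dots,G_k,H_1,\dots,H_L$ of size $m=2^{Ck^2}$, where $C$ is a sufficiently large absolute constant. Let $\tilde T=\{a_1,\dots,a_k\}$, where $a_i$ equals $1$ on $G_i$ and $*$ elsewhere.

For $\theta\in[0,1]^k$, let $\mu_\theta$ be the product distribution with mean $\theta_i$ on $G_i$ and mean $\beta_l=l/(L+1)$ on $H_l$. For every $\theta\in\Theta$, draw $N=\lceil2n^{k+1}/\gamma\rceil$ samples from $\mu_\theta$, all independently. A sample has *type* $i$ if it was drawn for some $\theta\in\Theta_i$. We claim that the following three properties hold together with positive probability.

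(a) If $\deg q<k$ and $\mu_\theta\{q\ge0\}\ge\gamma$ for some $\theta\in\Theta$, then $q\ge0$ at some sample.

(b) If $v$ has type $i$ and $u$ has another type, then $\sum_{j\in G_i}(1-v_j)(u_j-2\eta)<0$.

(c) For any two different draws $u,v$ and any $l$, we have $\sum_{j\in H_l}(u_j-\beta_l)(v_j-\beta_l)\le\eta m$.

The sets $\{q\ge0\}$ with $\deg q<k$ form a family of VC dimension at most $n^k$. By Sauer's lemma there are at most $(2^n+1)^{n^k}\le e^{n^{k+1}}$ of them in $\mathbb{B}^n$. So (a) fails with probability at most $k^ke^{n^{k+1}}e^{-\gamma N}<1/2$.

In each sum of (b) and (c), the summands are independent and range over an interval of length at most 1. Their means are at most $-\delta\eta$ in (b), and equal to $0$ in (c). By Hoeffding's inequality, each single condition fails with probability at most $e^{-2\delta^2\eta^2m}$. There are at most $(L+1)(k^kN)^2$ conditions, and the logarithm of this number is $O(k^3+k\log m)$. Since $1/(\delta\eta)=2^{O(k^2)}$, the total failure probability is below $1/2$ when $C$ is large. This proves the claim.

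Fix samples satisfying (a)–(c), and let $\tilde F$ be the set of these vectors.

Suppose first that a multilinear polynomial $q$ of degree less than $k$ defines a robust extension. Its mean $Q(\theta)$ under $\mu_\theta$ is a polynomial in $\theta$ of degree less than $k$. If $\theta_i=1$, then $\mu_\theta$ is supported on $B(a_i)$, so $Q(\theta)>0$. By Lemma 3, $Q(\theta)\ge0$ for some $\theta\in\Theta$. Now (9) and (a) give a vector of $\tilde F$ at which $q\ge0$, a contradiction.

It remains to prove full consistency. If a completion $y^i\in B(a_i)$, $i=1,\dots,k$, is not linearly separable from $\tilde F$, then there are convex combinations

$$z=\sum_{i=1}^kp_iy^i=\sum_v\lambda_vv, \tag{10}$$

where the second sum runs over the draws. We show that all the weights $\lambda_v$ must be small, and then that $z$ has too many different components.

Let $\omega_i$ be the total weight of the samples of type $i$, and let $v^i$ be one of largest weight among them. By (b), the set $J_i=\{j\in G_i\mid v^i_j=0\}$ is non-empty, and every sample of another type has average less than $2\eta$ on $J_i$. Also $z_j\ge p_i$ for all $j\in G_i$. Averaging (10) over $J_i$, we get

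$$p_i\le\omega_i-\lambda_{v^i}+2\eta .$$

Both the $p_i$ and the $\omega_i$ add up to 1. Hence $\sum_i\lambda_{v^i}\le2k\eta$, and so $\sum_v\lambda_v^2\le\max_v\lambda_v\le2k\eta$.

Expanding the square and using (c), we obtain for every $l$

$$\frac1m\sum_{j\in H_l}(z_j-\beta_l)^2\ \le\ \sum_v\lambda_v^2+\eta\ \le\ (2k+1)\eta\ <\ \frac1{4(L+1)^2}.$$

Thus each block $H_l$ contains an index $j$ with $|z_j-\beta_l|<1/(2L+2)$. Consecutive values $\beta_l$ differ by $1/(L+1)$, so $z$ has at least $L=2^k+1$ different components. But by the first sum in (10), every component of $z$ is the sum of a subset of $p_1,\dots,p_k$, and there are at most $2^k$ such sums. This contradiction proves full consistency.

Each vector has fewer than $n=2^{O(k^2)}$ missing bits, which gives the bound on $\Delta(s)$. $\square$

## 7 Conclusion

Full consistency with threshold functions does not give a robust threshold extension, but it does give a robust polynomial threshold extension whose degree depends only on the largest number $s$ of missing bits in a vector. For $s=1$, where full consistency is already co-NP-complete, the worst-case degree is exactly 3. For general labelled sets of $c$ points it is exactly $2c-1$.

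We have not determined the order of growth of $\Delta(s)$, which lies between $\sqrt{\log s}$ and $s$. In particular, it remains open whether every pBmb that is fully consistent with $\mathcal{C}_{TH}$ has a robust extension of degree polylogarithmic in $n$.
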